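\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Cl}{\mathsf C}
\newcommand{\Ct}{\widetilde{\mathsf C}}
\newcommand{\Sh}{\mathsf S}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The Cascaded $G$-Spectrum and its Stability:\\
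Complete $G$-Invariants with Polylogarithmic Distortion\\ in Near-FFT Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pooling layer that removes the action of a finite group $G$ from a signal should be fast, should lose no other information, and should not give similar outputs to dissimilar inputs. The selective $G$-Bispectrum is fast, but it is complete only on generic signals and its inverse is unstable. Max filtering is complete and stable, but it needs at least $|G|$ convolutions and its distortion bounds are polynomial in $|G|$. We show that the three goals are compatible up to logarithmic factors, for every finite group. We construct an invariant, the \emph{cascaded $G$-Spectrum}, that is computed with $\log^{\mathcal O(1)}|G|$ group convolutions and preserves the distance between \emph{every} pair of orbits up to a factor $\log^{\mathcal O(1)}|G|$. Its filters are drawn once at random. The guarantee then holds for all signals, including symmetric signals and signals chosen with knowledge of the filters. The running time is $|G|\log^{\mathcal O(1)}|G|$ for commutative and dihedral groups, and $\mathcal O(|G|^{1.19})$ for all finite groups.
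\end{abstract}

\section{Introduction}

A recording keeps its content when it is delayed, and an image keeps its label when it is shifted or rotated. Group-equivariant networks \cite{cohen} carry such transformations through their layers. Their feature maps are signals on a group $G$, and a final pooling layer removes the action of $G$. Whatever else this layer removes is lost to the rest of the network. In particular, two inputs that it nearly identifies cannot be told apart by any stable classifier placed after it.

\paragraph{The selective $G$-Bispectrum}
The $G$-Triple Correlation and its Fourier transform, the $G$-Bispectrum, determine a generic signal up to translation \cite{kakarala}. This motivated their use for robust pooling \cite{sanborn}. Both have $n^2$ entries, where $n=|G|$. Mataigne, Mathe, Sanborn, Hillar and Miolane \cite{selective} asked whether completeness and adversarial robustness can be had at a cost close to that of ordinary pooling. They showed that $\mathcal O(n)$ bispectral entries suffice for generic signals on commutative, dihedral and octahedral groups, and they tested robustness numerically. A library based on this idea is presented in \cite{library}.

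\paragraph{Limitations of fast invariants}
Generic completeness gives no worst-case robustness. The Bispectrum vanishes on a pure sinusoid, whatever its amplitude. Even among signals with a perfectly flat spectrum, distant orbits can have selective Bispectra that agree entrywise within $4\pi/n$ (Proposition~\ref{prop:unstable}). No other polynomial invariant is stable everywhere either \cite{cim}. The recent non-polynomial sketch of Shafieasl and Phillips \cite{sp} takes time $\mathcal O(n\log n)$ on cyclic signals, but its completeness is proved for a nondegenerate class and its stability for sufficiently close inputs.

\paragraph{Limitations of stable invariants}
Worst-case robustness means that distances between outputs are comparable to distances between orbits. The ratio of the two comparison constants is the \emph{distortion}. Max filtering \cite{maxfilter} has finite distortion \cite{bt2}, but it extracts one number from each convolution. It therefore needs at least $n$ convolutions, and its cost is quadratic even with an FFT. Sorted coorbits \cite{bt1} keep more numbers per convolution, but we know of no polylogarithmic distortion bound for them. The general distortion bound for max filtering is polynomial in $n$ \cite{mq,bdmqv}, and polynomial growth does occur for random templates \cite{tsoukanis}. We know of no earlier invariant with polylogarithmic distortion and subquadratic cost, even for cyclic shifts.

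\medskip\noindent\textbf{Contributions.}
We answer the question of \cite{selective} affirmatively, up to logarithmic factors.
\begin{itemize}[leftmargin=*]
\item We define, for every finite group, an invariant layer that uses $\log^{\mathcal O(1)}n$ convolutions and $n\log^{\mathcal O(1)}n$ further operations (Section~\ref{sec:method}). It needs no Clebsch--Gordan matrices.
\item We prove that this layer is complete on all signals and has distortion $\mathcal O(\log^{32}n)$ (Theorem~\ref{thm:main}). There is no assumption on the Fourier coefficients, the norm or the symmetries of the input.
\item We obtain the same distortion for any number $K$ of channels that are translated together. The cost grows by a factor $K^2$, as it does for an ordinary convolutional layer.
\end{itemize}
The result is asymptotic. The logarithmic factors are large, and we do not claim that the layer is practical with the parameters given here.

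\section{Background: Orbit Distance, Correlations and Spectra}\label{sec:background}

Throughout, $G$ is a finite group of order $n\ge2$. Let $\cH_m$ be the space of signals $u:G\to\mathbb C^m$, with
\[
\langle u,v\rangle=\frac1{nm}\sum_{g\in G}\sum_{\alpha=1}^m u_\alpha(g)\overline{v_\alpha(g)},
\qquad (h\cdot u)(g)=u(h^{-1}g).
\]
Thus $\|u\|$ is the root mean square of the entries. We write $\|u\|_\infty$ for their largest modulus, and $|\cdot|$ for the ordinary Euclidean norm of an array. Products and exponentials of signals are entrywise. If $k$ divides $m$, we embed $\cH_k$ isometrically in $\cH_m$ by repeating channels.

\paragraph{Stable $G$-invariants}
The distance between the orbits of $x$ and $y$ is $d_G(x,y)=\min_{h\in G}\|x-h\cdot y\|$.

\begin{definition}
A map $\Phi$ from the real signals in $\cH_K$ to a Euclidean space has \emph{distortion} at most $D$ if, for some $a>0$,
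\[
a\,d_G(x,y)\le|\Phi(x)-\Phi(y)|\le Da\,d_G(x,y)\qquad\text{for all }x,y.
\]
\end{definition}
Such a map is $G$-invariant and separates all orbits.

\paragraph{$G$-convolutions}
The convolution of $a,b:G\to\mathbb C$ is $(a*b)(g)=\sum_ha(h)b(h^{-1}g)$. A linear map of $\cH_m$ that commutes with translations is an $m\times m$ bank of convolutions. The unitary ones form a compact group
\[
\cU_m\cong\prod_\rho \mathrm U(md_\rho),
\]
where $\rho$ runs over the irreps of $G$ and $d_\rho=\dim\rho$. A \emph{random filter bank} is a Haar-distributed element of $\cU_m$.

We count convolutions and exact scalar operations: arithmetic, comparisons, real and imaginary parts, square roots, exponentials, and extraction of the binary exponent of a positive number. Filters are precomputed.

\paragraph{Correlations}
For $u,v\in\cH_m$, put
\[
P(u,v)_{\alpha,\beta,g}=\frac1{nm}\sum_{h\in G}u_\alpha(h)\overline{v_\beta(hg)},
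\qquad \kappa_{u,v}(h)=\langle u,h\cdot v\rangle .
\]
The array $P(u,v)$ is the spatial form of the cross-power spectrum. It costs $m^2$ convolutions and is unchanged when $u$ and $v$ are translated together. The function $\kappa_{u,v}$ measures how well each translate of $v$ matches $u$.

\paragraph{Spectral nonlinearities}
Let $A_u:\mathbb C^G\to\cH_m$ be the map $a\mapsto\sum_ha(h)\,h\cdot u$, where $\mathbb C^G$ has its standard norm. Write $\|u\|_\op$ and $\rank u$ for its operator norm and rank. For commutative $G$ and one channel, its singular values are the moduli of the Fourier coefficients divided by $\sqrt n$. So $\|u\|_\op$ is the height of the spectrum and $\rank u$ is the size of its support.

For an odd function $f:\mathbb R\to\mathbb R$, let $f[u]$ be the signal such that $A_{f[u]}$ is obtained by applying $f$ to the singular values of $A_u$ (see Appendix~\ref{app:background}). We use the clipping and shrinking functions
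\[
\Cl_\tau(s)=\max(-\tau,\min(s,\tau)),\qquad \Sh_\tau(s)=s-\Cl_\tau(s).
\]

\section{Method: The Cascaded $G$-Spectrum}\label{sec:method}

Set $\Lambda=\lceil\log_2n\rceil+\Lambda_0$, where $\Lambda_0$ is a sufficiently large absolute integer. In bounds expressed through $\Lambda$, implied constants are absolute and independent of $\Lambda_0$. A spare factor $\Lambda$ can therefore absorb them. All filter banks below are random and independent, and are drawn once for all inputs.

\paragraph{Scales}
For a real signal $x\in\cH_K$, let $\ell_x(h)=\|x-h\cdot x\|$. For integers $0\le a\le\log_2n$, let $q_a(x)$ be the $2^a$-th smallest of the $n$ numbers $\ell_x(h)$. The \emph{scale functions} are the $\mathcal O(\Lambda^2)$ members of the indexed family
\[
\cR=\{2^{-k}q_a:\ 0\le a\le\log_2n,\ 0\le k\le2\Lambda\}.
\]
Each is $G$-invariant and $2$-Lipschitz. They locate the resolutions at which $x$ stops looking symmetric. We use the channel counts
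\[
m_1=2\Lambda^{45}K,\qquad m_2=10\Lambda|\cR|\,m_1,\qquad m=2\Lambda^{45}m_2 .
\]

\paragraph{Encoding at one scale}
Draw $W_0\in\cU_{m_1/2}$ and put $Vx=\sqrt2\,(\operatorname{Re}W_0x,\operatorname{Im}W_0x)\in\cH_{m_1}$. This is a real-linear equivariant isometry. Fix a continuous piecewise linear $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,4]$ and vanishes outside $(1/4,8)$. For an invariant function $R$ with $R(x)>0$, define the \emph{waves}
\begin{equation}\label{eq:wave}
\xi_{R,b,k}(x)=\sum_{j\equiv b\ (\mathrm{mod}\ 5)}\varphi\big(2^{-j}R(x)\big)\exp\big(\ii\,2^{-j-k}Vx\big),
\qquad 0\le b<5,\quad 0\le k<\Lambda .
\end{equation}
At most one term of the sum is nonzero, so $\|\xi_{R,b,k}(x)\|_\infty\le1$. For $R\in\cR$, the \emph{encoding} $z_R(x)$ stacks the real and imaginary parts of $\xi_{\max(R,R'),b,k}(x)$ over all $R'\in\cR$, $b$ and $k$. It lies in the set $\cZ\subset\cH_{m_2}$ of signals with entries in $[-1,1]$.

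\paragraph{The cascade}
Let $\cT=\{2^j:-3\le j\le\Lambda\}$ be the set of \emph{levels}. Let $\sat$ project each entry of a signal onto the complex disk of radius $\Lambda$. To clip spectra using only convolutions, let $p$ be the Bernstein polynomial of degree $\Lambda^{44}$ of $\Cl_1$ on $[-2,2]$. Put $p_t(s)=t\,p(s/t)$ and
\[
\Ct_\tau=p_\tau\circ p_{2\tau}\circ p_{4\tau}\circ\dots\circ p_{2^{\Lambda+2}}
\qquad\text{for powers of two }\tau\in[1/16,2^{\Lambda+2}].
\]
This polynomial approximates $\Cl_\tau$ (Lemma~\ref{lem:poly}). Algorithm~\ref{alg:cascade} defines the cascade, and Algorithm~\ref{alg:layer} defines the layer $\Phi$.

\begin{algorithm}[ht]
\caption{The cascade}\label{alg:cascade}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $z\in\cZ$ and $\sigma\in\cT$. Filter banks $W_{\sigma,\tau,t}\in\cU_m$.
\STATE Seed: $u\gets(\Ct_\sigma-\Ct_{\sigma/2})[\Lambda^6z]$.
\STATE Multiplier: $\omega\gets\exp\big(\ii(z-\Lambda^{-6}\Ct_\sigma[\Lambda^6z])\big)$ and $\zeta\gets(1,\omega)\in\cH_{2m_2}$.
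\FOR{$\tau=\sigma,\sigma/2,\dots,1/8$}
\STATE $u\gets\Ct_\tau[u]$.
\FOR{$t=1,\dots,\Lambda^9$}
\STATE Mixing step: $u\gets\Ct_\tau[\zeta\,\sat(W_{\sigma,\tau,t}u)]$.
\ENDFOR
\STATE Record $u_{\sigma,\tau}(z):=u\in\cH_m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The cascaded $G$-Spectrum $\Phi$ on any finite group}\label{alg:layer}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a real signal $x\in\cH_K$. A further filter bank $W_*\in\cU_m$.
\STATE Output the $K$ channel means of $x$ divided by $\sqrt K$, and $R(x)$ for every $R\in\cR$.
\FOR{$R\in\cR$ and $\sigma\ge\tau$ in $\cT$}
\STATE If $R(x)=0$, output zeros for the blocks below and skip their computation.
\STATE $u\gets u_{\sigma,\tau}(z_R(x))$ and $R^\flat\gets\Lambda^{-12}R$.
\STATE Output the \emph{coarse block} $R(x)P(u,u)/\tau$.
\FOR{$b=0,\dots,4$}
\STATE $\psi\gets\Ct_{4\tau}[\xi_{R^\flat,b,0}(x)\sat(W_*u)]$.
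\STATE Output the \emph{fine block} $R^\flat(x)P(\psi,u)/\tau$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cost}
The map $\Phi$ is $G$-invariant. It is computed with $K^2\Lambda^{\mathcal O(1)}$ convolutions and $K^2n\Lambda^{\mathcal O(1)}$ scalar operations.
\end{proposition}
\begin{proof}
Every intermediate signal depends equivariantly on $x$, and the outputs are invariant functions of these signals. The scales are found by sorting $\ell_x(h)^2=2\|x\|^2-2\kappa_{x,x}(h)$. The rest consists of $\Lambda^{\mathcal O(1)}$ entrywise maps, filter banks, arrays $P$ and maps $u\mapsto p_t[u]$, on at most $m=K\Lambda^{\mathcal O(1)}$ channels. For the last of these, write $p_t(s)=sQ(s^2)$, so that $A_{p_t[u]}=A_uQ(A_u^\dagger A_u)$. Forming the convolution operator $A_u^\dagger A_u$ takes $m$ convolutions, evaluating $Q$ takes at most $\deg Q$, and applying $A_u$ takes $m$.
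\end{proof}

\paragraph{Why the cascade separates orbits}
Run the cascade on two inputs. A mixing step approximately multiplies $\kappa_{u,u'}$ by $\kappa_{\zeta,\zeta'}$. If no translation aligns the inputs, this drives $\kappa_{u,u'}$ towards zero. If $P(u,u)$ and $P(u',u')$ nevertheless remain close, then little energy lies near the top of the allowed spectrum, and the level can be halved at almost no loss. This cannot continue to the last level, where the spectrum is too low to hold the energy of the seed.

The main difficulty is to make the approximation hold for all inputs. A signal with a narrow spectrum meets only a small part of the randomness in a filter bank. The seed is chosen so that the number of relevant input parameters is comparable to the number of random parameters that the signal meets. Clipping preserves this balance.

\paragraph{Origins of the ingredients}
The waves are random Fourier features \cite{rr}, and grouping scales by residue class goes back to Assouad \cite{assouad}. Multiplying kernels by repeated sketching appears in \cite{ahle}, and uniform guarantees for structured random features in \cite{cn}. Correlations between nonlinear channels are used in \cite{mzr}. Gaps between the scales of a group action are exploited in \cite{hr,eb}. The fine blocks follow Nash's use of oscillations with small amplitude and large derivative \cite{nash}.

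\section{Theory: Completeness and Stability of the Cascaded $G$-Spectrum}\label{sec:theory}

\paragraph{Known Theorems}
The following two results describe the fast and the stable constructions. Our proofs use neither.

\begin{theorem}[\cite{selective}]
A real signal on a finite commutative group, none of whose Fourier coefficients vanishes, is determined up to translation by $n$ of its bispectral coefficients.
\end{theorem}

\begin{theorem}[\cite{maxfilter,bt2,mq}]
Let $G\le\mathrm O(N)$ have order $n$. For generic templates $w_1,\dots,w_{2N}$, the map $x\mapsto(\max_g\langle gx,w_j\rangle)_j$ has finite distortion. For each $\delta>0$, sufficiently many Gaussian templates give distortion at most $\big(4e^{3/2}n^{5/2}\ln^{1/2}(en)\big)^{1+\delta}$ with high probability.
\end{theorem}

\paragraph{New Theorems}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $G$ be any finite group of order $n\ge2$, and let $K\ge1$. With probability at least $1-2^{-\Lambda}$ over the filter banks,
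\[
\Lambda^{-19}\,d_G(x,y)\ \le\ |\Phi(x)-\Phi(y)|\ \le\ \mathcal O(\Lambda^{13})\,d_G(x,y)
\]
simultaneously for all real signals $x,y\in\cH_K$. In particular, $\Phi$ separates all orbits and has distortion $\mathcal O(\log^{32}n)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its central step is the next theorem, proved in Appendix~\ref{app:cascade}. Part (ii) separates distant orbits. Part (iii) produces a reference signal whose spectrum is nearly as flat as its symmetries allow. The fine blocks use this reference to separate arbitrarily close orbits.

\begin{theorem}\label{thm:cascade}
Let $\theta=\Lambda^{-4}$. Statement \textup{(i)} always holds. Statements \textup{(ii)} and \textup{(iii)} hold for all inputs in $\cZ$ with probability at least $1-\Lambda^{12}\exp(-\Lambda^2)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Each $u_{\sigma,\tau}$ is equivariant and $\mathcal O(\Lambda^{11})$-Lipschitz. Its values satisfy $\|u\|\le\Lambda$ and $\|u\|_\op\le\tau$.
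\item If $d_G(z,z')\ge\theta$, then for some $\sigma\ge\tau$ the signals $u=u_{\sigma,\tau}(z)$ and $u'=u_{\sigma,\tau}(z')$ satisfy
\[
|P(u,u)-P(u',u')|\ge\Lambda^{-2}\tau .
\]
\item If $z$ is fixed by a proper subgroup $H$ and $\|z-h\cdot z\|\ge\theta$ for all $h\notin H$, then for some $\sigma\ge\tau$ the signal $u=u_{\sigma,\tau}(z)$ satisfies
\[
|H|\le\tau^2<4|H|,\qquad \tfrac14\le\|u\|\le2,\qquad
\big|\kappa_{u,u}-\|u\|^2\mathbf 1_H\big|\le\Lambda^{-5}\tau .
\]
\end{enumerate}
\end{theorem}

We record the consequences for running time and for learning.

\begin{corollary}\label{cor:time}
Invariants of distortion $\mathcal O(\log^{32}n)$ can be computed with $\mathcal O(K^2n^{1.19})$ operations on every finite group. On groups with a commutative subgroup of bounded index, they can be computed with $K^2n\log^{\mathcal O(1)}n$ operations.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:cost}, it suffices to bound the cost of a convolution. Let $\omega_0<2.376$ be the exponent of matrix multiplication \cite{cw}. For every $\delta>0$, the Fourier transform on $G$ takes $\mathcal O(n^{\omega_0/2+\delta})$ operations \cite{umans}. The same holds for its inverse, by transposition, and for the products of the Fourier blocks, since $\sum d_\rho^2=n$.

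In the second case, the normal core $N$ of the commutative subgroup also has bounded index. Splitting over cosets reduces a convolution on $G$ to $[G:N]^2$ convolutions on $N$. Each costs $\mathcal O(n\log n)$ \cite{cb}.
\end{proof}

The second class contains the commutative and dihedral groups, and the full symmetry groups of periodic grids of fixed dimension.

\begin{corollary}
On the event of Theorem~\ref{thm:main}, every real-valued, $G$-invariant, $1$-Lipschitz function of the signal equals $F\circ\Phi$ for some $\Lambda^{19}$-Lipschitz function $F$ on the output space.
\end{corollary}
\begin{proof}
The lower bound makes $F$ well defined and $\Lambda^{19}$-Lipschitz on the image of $\Phi$. Extend it by McShane's formula $w\mapsto\inf_x\big(F(\Phi(x))+\Lambda^{19}|w-\Phi(x)|\big)$.
\end{proof}

\section{Comparison of invariant layers}\label{sec:comparison}

\paragraph{Speed}
Table~\ref{tab:layers} compares the layers on the cyclic group, where all of them can use the FFT.

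\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Layer & Time & Complete on & Distortion\\
\hline
Max or average pooling & $\mathcal O(n)$ & not complete & $\infty$\\
Full Bispectrum & $\mathcal O(n^2)$ & generic signals & $\infty$\\
Selective Bispectrum & $\mathcal O(n\log n)$ & generic signals & $\infty$\\
Max filtering, $M\ge2n$ templates & $\mathcal O(Mn\log n)$ & all signals & $n^{\mathcal O(1)}$ for large $M$\\
Cascaded $G$-Spectrum & $n\log^{\mathcal O(1)}n$ & all signals & $\log^{\mathcal O(1)}n$\\
\hline
\end{tabular}
\caption{Invariant layers for one channel on the cyclic group $C_n$.}\label{tab:layers}
\end{table}

\paragraph{Robustness}
On $C_n$, the selective Bispectrum of \cite{selective} consists of the numbers $\hat x(j)\hat x(k)\overline{\hat x(j+k)}$ for $(j,k)=(0,0)$, $(0,1)$ and $(1,1),\dots,(1,n-2)$. Its instability is not only due to small Fourier coefficients.

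\begin{proposition}\label{prop:unstable}
For $n\ge3$, there are real signals $x,y$ on $C_n$, with all Fourier coefficients of modulus $1$, whose selective Bispectra agree entrywise within $4\pi/n$ although $d_G(x,y)\ge\|x\|/2$.
\end{proposition}
\begin{proof}
Take $\hat x(k)=1$ and $\hat y(k)=\exp(\ii\phi_k)$, where $\phi_k=\sin(2\pi k/n)$. The first two entries agree, and $|\phi_1+\phi_k-\phi_{k+1}|\le4\pi/n$. The ratio $\|y-h\cdot x\|/\|x\|$ is the root mean square over $k$ of $\exp(\ii\phi_k)-\exp(-2\pi\ii hk/n)$. For $h=0$, it is at least $0.9/\sqrt2$. For $h\ne0$, it is at least the modulus of the mean, which is at least $\cos1>1/2$.
\end{proof}

\section{Conclusion and Future works}

On every finite group, polylogarithmically many convolutions suffice for an invariant layer that is complete on all signals and stable up to a polylogarithmic factor. Any conflict between speed, completeness and robustness is therefore confined to logarithmic factors.

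Several questions remain. Our exponents were chosen to simplify the estimates, and much smaller ones would be needed in applications. The filters are random, and we have no deterministic construction. The inverse of $\Phi$ is stable, but we give no efficient algorithm for it, whereas the selective Bispectrum can be inverted explicitly on generic signals on commutative groups. Finally, our choice of scales uses the finiteness of $G$, so band-limited signals on $\mathrm{SO}(2)$ or $\mathrm{SO}(3)$ would need a further argument.

\appendix

\section{Background on spectral nonlinearities}\label{app:background}

\paragraph{Norms and correlations}
For an operator $X$ between any two of our spaces, put $\|X\|_2^2=\frac1n\tr(X^\dagger X)$. The $n$ columns of $A_u$ are the translates of $u$, so $\|A_u\|_2=\|u\|$. Hence
\begin{equation}\label{eq:norms}
\|u\|\le\|u\|_\op\le\sqrt n\,\|u\|,\qquad \|u\|^2\le\|u\|_\op^2\,\frac{\rank u}n,
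\end{equation}
and at most $n\|u\|^2/t^2$ singular values exceed $t$. If a subgroup $H$ fixes $u$, then $\rank u\le n/|H|$ and $\kappa_{u,u}=\|u\|^2$ on $H$.

In the coordinate orthonormal bases, $P(u,v)$ lists the entries of $A_uA_v^\dagger$ and $\kappa_{u,v}$ lists those of $A_v^\dagger A_u$. Each entry occurs $n$ times in its matrix. Therefore $|P(u,v)|=\|A_uA_v^\dagger\|_2$ and $|\kappa_{u,v}|=\|A_v^\dagger A_u\|_2$, which gives
\begin{equation}\label{eq:bilinear}
|P(u,v)|,\ |\kappa_{u,v}|\ \le\ \min\big(\|u\|_\op\|v\|,\ \|u\|\|v\|_\op\big).
\end{equation}
With the ordinary inner product of arrays, cyclicity of the trace gives
\begin{equation}\label{eq:duality}
|\kappa_{u,v}|^2=\langle P(u,u),P(v,v)\rangle,\qquad
|P(u,v)|^2=\langle\kappa_{u,u},\kappa_{v,v}\rangle .
\end{equation}
In particular, $|P(u,u)|=|\kappa_{u,u}|$ and $|\kappa_{u,v}|^2\le|\kappa_{u,u}||\kappa_{v,v}|$.

\paragraph{Functions of the singular values}
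The operators $A_u$ are exactly the linear maps $\mathbb C^G\to\cH_m$ that commute with translations. Applying an odd function to singular values commutes with multiplication by unitaries on either side, so $f[u]$ is well defined. Translating $u$ permutes the columns of $A_u$, so $u\mapsto f[u]$ is equivariant. It preserves real signals.

\begin{lemma}\label{lem:lip}
If $f$ is odd and $L$-Lipschitz on $[-M,M]$, and $\|u\|_\op,\|v\|_\op\le M$, then $\|f[u]-f[v]\|\le L\|u-v\|$.
\end{lemma}
\begin{proof}
For Hermitian $X,Y$ with orthonormal eigenpairs $(\lambda_j,a_j)$ and $(\mu_k,b_k)$,
\[
\|f(X)-f(Y)\|_2^2=\frac1n\sum_{j,k}|f(\lambda_j)-f(\mu_k)|^2|\langle a_j,b_k\rangle|^2\le L^2\|X-Y\|_2^2 .
\]
Apply this to the dilations $\left(\begin{smallmatrix}0&A\\A^\dagger&0\end{smallmatrix}\right)$ of $A_u$ and $A_v$.
\end{proof}

\begin{lemma}\label{lem:excess}
Let $X\preceq\tau^2I$ be Hermitian and $\Delta=\|A_u^\dagger A_u-X\|_2$. Then $e=\Sh_\tau[u]$ satisfies $\|e\|\le\Delta/\tau$ and $|\kappa_{e,e}|\le\Delta$.
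\end{lemma}
\begin{proof}
Let $s_j$ be the singular values of $A_u$. In an eigenbasis of $A_u^\dagger A_u$, the diagonal entries of $A_u^\dagger A_u-X$ are at least $s_j^2-\tau^2$. Hence $\frac1n\sum_j(s_j^2-\tau^2)_+^2\le\Delta^2$. Both $\tau(s-\tau)_+$ and $(s-\tau)_+^2$ are at most $(s^2-\tau^2)_+$.
\end{proof}

\begin{lemma}\label{lem:poly}
The polynomial $\Ct_\tau$ is odd. For $|s|\le2^{\Lambda+3}$,
\[
0\le\Ct_\tau'(s)\le1,\qquad|\Ct_\tau(s)|\le\tau,\qquad|\Ct_\tau(s)-\Cl_\tau(s)|\le\Lambda^{-20}|s| .
\]
Moreover, $\Ct_\tau'\ge1-\Lambda^{-20}$ on $[-\tau/2,\tau/2]$.
\end{lemma}
\begin{proof}
Let $N=\Lambda^{44}$. For $|s|\le2$ we have $p(s)=\mathbb E\,\Cl_1(Y)$, where $Y$ is the average of $N$ independent $\pm2$ variables of mean $s$. So $p$ is odd, $|p|\le1$ and $|p-\Cl_1|\le2N^{-1/2}$. The derivative $p'(s)$ is the expected difference quotient of $\Cl_1$ over $[-2+4J/N,-2+4(J+1)/N]$, where $J$ is binomial with parameters $N-1$ and $(s+2)/4$. Thus $0\le p'\le1$, and Chebyshev's inequality gives $p'\ge1-\mathcal O(1/N)$ on $[-1/2,1/2]$. Together these bounds give $|p(s)-\Cl_1(s)|=\mathcal O(N^{-1/2})|s|$.

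Each $p_t$ maps $[-2t,2t]$ into $[-t,t]$ and does not increase moduli. Also, $\Cl_\tau=\Cl_\tau\circ\Cl_{2\tau}\circ\dots\circ\Cl_{2^{\Lambda+2}}$. Add the errors, and multiply the derivatives, over the $\mathcal O(\Lambda)$ factors.
\end{proof}

Every signal clipped in Algorithms~\ref{alg:cascade} and~\ref{alg:layer} has norm at most $\Lambda^6$. Its operator norm is thus at most $\sqrt n\Lambda^6\le2^\Lambda$, and Lemma~\ref{lem:poly} applies.

\section{Random filter banks}\label{app:random}

From now on, $\eps=\Lambda^{-15}$, and $c$ denotes positive absolute constants. In this appendix, $M$ is an arbitrary number of channels and $W$ is Haar-distributed in $\cU_M$.

\begin{lemma}\label{lem:conc}
If $F:\cU_M\to\mathbb R$ is $L$-Lipschitz for $\|\cdot\|_2$, then $\Pr(|F-\mathbb EF|\ge t)\le2\exp(-cnMt^2/L^2)$. In particular, $\operatorname{Var}F=\mathcal O(L^2/(nM))$.
\end{lemma}
\begin{proof}
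Haar measure on $\mathrm U(N)$ satisfies a logarithmic Sobolev inequality with constant $\mathcal O(1/N)$ for the Frobenius metric \cite{meckes}. Since $\rho$ has multiplicity $Md_\rho$ in $\cH_M$,
\[
\|W-W'\|_2^2=\sum_\rho\frac{d_\rho}n\|W_\rho-W'_\rho\|_F^2,\qquad W_\rho,W'_\rho\in\mathrm U(Md_\rho).
\]
For this metric every factor has constant $\mathcal O(1/(nM))$. The inequality passes to the product with the same constant, and Herbst's argument gives the tail bound \cite[Chapter~5]{ledoux}.
\end{proof}

We combine this with the inequality
\begin{equation}\label{eq:Wlip}
\|(W-W')u\|=\|(W-W')A_u\|_2\le\|u\|_\op\|W-W'\|_2 .
\end{equation}
Call $(u,\zeta)\in\cH_M^2$ \emph{$\tau$-admissible} if $\|u\|\le2$, $\|u\|_\op\le\tau$ and $\|\zeta\|_\infty\le1$. Given two such pairs, put $v=\zeta\sat(Wu)$ and $v'=\zeta'\sat(Wu')$, and define four errors:
\begin{align*}
D_1&=\|Wu-\sat(Wu)\|,& D_2&=\big|\|v\|-\|\zeta\|\|u\|\big|,\\
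D_3&=\|\Sh_\tau[v]\|,& D_4&=\tau^{-1}\big|\kappa_{\Cl_\tau[v],\Cl_\tau[v']}-\kappa_{\zeta,\zeta'}\kappa_{u,u'}\big| .
\end{align*}

\begin{lemma}[One mixing step]\label{lem:step}
Let $M\ge\Lambda^{31}$ and $\nu=\max(1,n/\tau^2)$. For two fixed $\tau$-admissible pairs, all four errors are at most $\eps$ with probability at least $1-8\exp(-c\eps^2M\nu)$.
\end{lemma}
\begin{proof}
Put $\tau_*=\min(\tau,2\sqrt n)$, which bounds $\|u\|_\op$ and $\|u'\|_\op$. By \eqref{eq:Wlip}, \eqref{eq:bilinear} and Lemma~\ref{lem:lip}, each $D_j$ is $\mathcal O(\tau_*)$-Lipschitz in $W$. By Lemma~\ref{lem:conc}, it suffices to show that $\mathbb ED_j\le\eps/2$.

\emph{Saturation.} An entry of $Wu$ equals $\langle u,W^\dagger a\rangle$, where $a$ has a single nonzero entry, equal to $nM$. The translates of $a$ are orthogonal, so $\|a\|_\op=\|a\|=\sqrt{nM}$. The entry is therefore $2\sqrt{nM}$-Lipschitz in $W$. Its mean is zero, because $-W$ has the law of $W$. By Lemma~\ref{lem:conc}, its modulus exceeds $t$ with probability at most $4\exp(-ct^2)$. Hence $\mathbb ED_1=\mathcal O(\exp(-c\Lambda^2))$. At this cost in each expectation, we may replace $v,v'$ by $v_0=\zeta\,Wu$ and $v_0'=\zeta'\,Wu'$.

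\emph{Correlations.} The group $\cU_M$ contains the right translations and the channel permutations. These act transitively on the entries. So, for every $w$, the expectation of $(Wu)_\alpha(g)\overline{(Ww)_\alpha(g)}$ does not depend on $(g,\alpha)$, and it equals its average $\langle u,w\rangle$. Taking $w=h\cdot u'$ gives
\begin{equation}\label{eq:mean}
\mathbb E\,\kappa_{v_0,v_0'}(h)=\kappa_{\zeta,\zeta'}(h)\,\kappa_{u,u'}(h).
\end{equation}
Each $\kappa_{v_0,v_0'}(h)$ is $4\tau$-Lipschitz in $W$. Summing the variances over $h$ gives
\begin{equation}\label{eq:variance}
\mathbb E\big|\kappa_{v_0,v_0'}-\kappa_{\zeta,\zeta'}\kappa_{u,u'}\big|^2=\mathcal O(\tau^2/M).
\end{equation}
Both formulas also apply when the two pairs coincide.

\emph{Norm.} By \eqref{eq:mean}, $\mathbb E\|v_0\|^2=\|\zeta\|^2\|u\|^2$. Also, $\operatorname{Var}\|v_0\|=\mathcal O(\tau_*^2/(nM))=\mathcal O(1/M)$. So $\big|\|v_0\|-\|\zeta\|\|u\|\big|$ has expectation $\mathcal O(M^{-1/2})$.

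\emph{Clipping.} By \eqref{eq:mean}, $X=\mathbb EA_{v_0}^\dagger A_{v_0}$ is the entrywise product of $A_\zeta^\dagger A_\zeta$ and $A_u^\dagger A_u$. The first factor is positive semidefinite with diagonal at most $1$, and the second is at most $\tau^2I$. The Schur product theorem gives $X\preceq\tau^2I$. Let $\Delta=\|A_{v_0}^\dagger A_{v_0}-X\|_2$, and define $\Delta'$ likewise for $v_0'$. By \eqref{eq:variance}, both have second moment $\mathcal O(\tau^2/M)$. Lemma~\ref{lem:excess} gives $\mathbb E\|\Sh_\tau[v_0]\|=\mathcal O(M^{-1/2})$.

Finally, expand $\kappa_{v_0,v_0'}$ using $v_0=\Cl_\tau[v_0]+\Sh_\tau[v_0]$ and the same splitting of $v_0'$. Lemma~\ref{lem:excess}, \eqref{eq:bilinear} and \eqref{eq:duality} give
\[
\big|\kappa_{v_0,v_0'}-\kappa_{\Cl_\tau[v_0],\Cl_\tau[v_0']}\big|\le\Delta+\Delta'+\sqrt{\Delta\Delta'} .
\]
Together with \eqref{eq:variance}, this bounds $\mathbb ED_4$. All four expectations are $\mathcal O(M^{-1/2}+\exp(-c\Lambda^2))\le\eps/2$.
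\end{proof}

The next lemma matches this probability with the number of parameters of a signal of small rank.

\begin{lemma}[Uniform mixing]\label{lem:uniform}
Let $M\ge\Lambda^{45}k$. Let $\cY\subset\cH_k$ consist of signals of norm at most $\Lambda^6$ and rank at most $\Lambda^{13}n/\tau^2$. Let $u,\zeta:\cY\to\cH_M$ be $\Lambda^{12}$-Lipschitz maps such that every $(u(w),\zeta(w))$ is $\tau$-admissible. With probability at least $1-\exp(-\Lambda^2)$, the four errors of the pairs $(u(w),\zeta(w))$ and $(u(w'),\zeta(w'))$ are at most $2\eps$ for all $w,w'\in\cY$.
\end{lemma}
\begin{proof}
Put $s=\Lambda^{13}\nu$. The normalized Fourier transform identifies $w\in\cH_k$ with matrices $w_\rho$ of size $kd_\rho\times d_\rho$, in such a way that
\[
\|w\|^2=\sum_\rho\|w_\rho\|_F^2,\qquad\rank w=\sum_\rho d_\rho r_\rho,\quad\text{where } r_\rho=\rank w_\rho .
\]
At most $(n+1)^s$ rank patterns $(r_\rho)$ occur in $\cY$. Fix one, and factor $w_\rho=X_\rho Y_\rho$ with inner dimension $r_\rho$, where $\sum\|X_\rho\|_F^2\le\Lambda^{12}$ and $\max\|Y_\rho\|_\op\le1$. The families $(X_\rho)$ and $(Y_\rho)$ lie in balls of real normed spaces of dimensions at most $2ks$ and $2s$. The product is $\Lambda^6$-Lipschitz in each of them. The volume bound for coverings gives a $\Lambda^{-30}$-net of $\cY$, contained in $\cY$, of size $\exp(\mathcal O(ks\Lambda))=\exp(\mathcal O(k\nu\Lambda^{14}))$.

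Lemma~\ref{lem:step} fails for a given pair of net points with probability at most $8\exp(-ck\nu\Lambda^{15})$. So it holds for all such pairs with the stated probability. For every $W$, the errors are $\mathcal O(\Lambda)$-Lipschitz in $(u,\zeta,u',\zeta')$. This follows from $\|\sat(Wu)\|_\infty\le\Lambda$, from \eqref{eq:bilinear}, and from $\max_h|\kappa_{a,b}(h)|\le\|a\|\|b\|$. Moving to the net therefore changes them by $\mathcal O(\Lambda^{-17})\le\eps$.
\end{proof}

\section{The cascade: proof of Theorem~\ref{thm:cascade}}\label{app:cascade}

\paragraph{Part (i)}
By Lemmas~\ref{lem:lip} and~\ref{lem:poly}, the seed is $\Lambda^6$-Lipschitz in $z$ and the multiplier is $1$-Lipschitz. The entries of the multiplier have modulus $1$. A mixing step is $1$-Lipschitz in $u$ and $\Lambda$-Lipschitz in $\zeta$, and there are at most $\Lambda^9(\Lambda+4)$ steps. This gives the Lipschitz bound. The two norm bounds hold after every mixing step.

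\paragraph{The exact cascade}
Replace every $\Ct$ in Algorithm~\ref{alg:cascade} by $\Cl$, keeping the same filter banks. The same propagation of errors, together with $\|\Ct_\tau[v]-\Cl_\tau[v]\|\le\Lambda^{-20}\|v\|$, shows that every recorded signal changes by $\mathcal O(\Lambda^{-9})$. By \eqref{eq:bilinear}, the arrays $P$ and $\kappa$ at level $\tau$ change by $\mathcal O(\Lambda^{-9}\tau)$. It thus suffices to prove (ii) and (iii) for this exact cascade, with the stronger bounds $2\Lambda^{-2}\tau$ in (ii), and $\frac13\le\|u\|\le1$ and $\Lambda^{-6}\tau$ in (iii).

Write $b_\sigma(z)=(\Cl_\sigma-\Cl_{\sigma/2})[\Lambda^6z]$ for the seed, and put $w=\Sh_{\sigma/2}[\Lambda^6z]$. Then
\[
b_\sigma(z)=\Cl_{\sigma/2}[w],\qquad\omega=\exp\big(\ii\Lambda^{-6}\Sh_{\sigma/2}[w]\big).
\]
So the cascade started at $\sigma$ depends on $z$ only through $w$, and its states are $\Lambda^{12}$-Lipschitz in $w$. We have $\|w\|\le\Lambda^6$ and
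\[
\rank w\le4\Lambda^{12}n/\sigma^2\le\Lambda^{13}n/\tau^2\qquad\text{for all }\tau\le\sigma .
\]
Let $\cY_\sigma$ be the set of these $w$ for which $\|b_\sigma(z)\|\le1$. No operation of the cascade increases the norm of the state, so on $\cY_\sigma$ the input of every mixing step is admissible. Condition on the earlier filter banks, and apply Lemma~\ref{lem:uniform} to each of the $\mathcal O(\Lambda^{11})$ triples $(\sigma,\tau,t)$. With the probability stated in the theorem, all its conclusions hold. We assume this from now on.

\paragraph{Choice of the starting level}
Let $z,z'\in\cZ$, and suppose that
\[
F=\{h\in G:\|z-h\cdot z'\|\ge\theta\}
\]
is nonempty. Then one of $\Lambda^6z$ and $\Lambda^6z'$ has norm at least $\Lambda^2/2$. Put $\beta_\sigma=\max(\|b_\sigma(z)\|,\|b_\sigma(z')\|)$. Since
\[
\Lambda^6z=\Cl_{1/16}[\Lambda^6z]+\sum_{\sigma\in\cT}b_\sigma(z),
\]
and the first term has norm at most $1/16$, some $\beta_\sigma$ is at least $1/2$. Choose the least such $\sigma$. As $\|b_\sigma\|_\op\le\sigma/2$, we have $\sigma\ge1$. For $s\ge0$,
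\[
0\le\Cl_\sigma(s)-\Cl_{\sigma/2}(s)\le2\big(\Cl_{\sigma/2}(s)-\Cl_{\sigma/4}(s)\big).
\]
Hence $\frac12\le\beta_\sigma\le2\beta_{\sigma/2}<1$, and both inputs give points of $\cY_\sigma$.

Summing the seeds up to level $\sigma$ gives $\|\Cl_\sigma[\Lambda^6z]\|\le\Lambda$. So $\|\omega-\exp(\ii z)\|\le\Lambda^{-5}\le\theta/8$, and likewise for $z'$. We have $|\exp(\ii s)-\exp(\ii s')|\ge|s-s'|/2$ on $[-1,1]$. Therefore $\|\omega-h\cdot\omega'\|\ge\theta/4$ for $h\in F$. Since $\kappa_{\zeta,\zeta'}=(1+\kappa_{\omega,\omega'})/2$,
\[
|\kappa_{\zeta,\zeta'}(h)|^2\le\frac{1+\operatorname{Re}\kappa_{\omega,\omega'}(h)}2=1-\frac{\|\omega-h\cdot\omega'\|^2}4 .
\]
Thus $|\kappa_{\zeta,\zeta'}(h)|\le1-\gamma$ on $F$, where $\gamma=\Lambda^{-8}/128$.

\paragraph{Decay of correlations}
Let $u,u'$ be the states of the two cascades, and $u_+,u_+'$ the states after a mixing step at level $\tau$. The bounds on $D_2,D_3,D_4$ give
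\[
|\mathbf 1_F\kappa_{u_+,u_+'}|\le(1-\gamma)|\mathbf 1_F\kappa_{u,u'}|+2\eps\tau,\qquad\|u_+\|\ge\|u\|-4\eps,
\]
and the same norm bound for $u'$. Before the first step of a level, $|\kappa_{u,u'}|\le\tau$ by \eqref{eq:bilinear}. Hence the recorded signals satisfy
\begin{equation}\label{eq:decay}
|\mathbf 1_F\kappa_{u,u'}|\le\big(\exp(-\Lambda/128)+256\Lambda^{-7}\big)\tau\le\Lambda^{-6}\tau .
\end{equation}
All mixing steps together reduce each norm by $\mathcal O(\eps\Lambda^{10})=\mathcal O(\Lambda^{-5})$. The only other losses occur when the level is halved.

\paragraph{Part (ii)}
Here $F=G$. Suppose that $|P(u,u)-P(u',u')|<2\Lambda^{-2}\tau$ for the signals recorded at every level $\tau\le\sigma$. By \eqref{eq:duality} and \eqref{eq:decay},
\[
|\kappa_{u,u}|^2+|\kappa_{u',u'}|^2=|P(u,u)-P(u',u')|^2+2|\kappa_{u,u'}|^2\le9\Lambda^{-4}\tau^2 .
\]
Lemma~\ref{lem:excess} with $X=0$ shows that clipping at $\tau/2$ reduces each norm by at most $6\Lambda^{-2}$. The total loss over the cascade is then $\mathcal O(1/\Lambda)$. One seed has norm at least $1/2$. But both final states have operator norm, and hence norm, at most $1/8$. This is a contradiction.

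\paragraph{Part (iii)}
Take $z'=z$, so that $F=G\setminus H$. All states are fixed by $H$, and \eqref{eq:decay} reads
\[
\big|\kappa_{u,u}-\|u\|^2\mathbf 1_H\big|\le\Lambda^{-6}\tau .
\]
The matrix with entries $\|u\|^2\mathbf 1_H(g^{-1}h)$ is Hermitian and has operator norm at most $|H|$. As long as $\tau/2\ge\sqrt{|H|}$, Lemma~\ref{lem:excess} with this matrix shows that clipping at $\tau/2$ costs at most $2\Lambda^{-6}$ in norm.

By \eqref{eq:norms}, $\frac12\le\|b_\sigma(z)\|\le\sigma/(2\sqrt{|H|})$, so $\sigma\ge\sqrt{|H|}$. The cascade therefore visits the least power of two $\tau\ge\sqrt{|H|}$. There $|H|\le\tau^2<4|H|$ and $1\ge\|u\|\ge\frac12-\mathcal O(\Lambda^{-5})\ge\frac13$. \qed

\section{Scales and encodings}\label{app:scales}

The function $\ell_x$ satisfies $\ell_x(gh)\le\ell_x(g)+\ell_x(h)$ and $\ell_x(h^{-1})=\ell_x(h)$. We will twice use the following fact: if $B$ is a subset of a finite group $H$ and $|B|>|H|/2$, then $BB=H$. Indeed, $B$ meets $hB^{-1}$ for every $h\in H$.

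\begin{lemma}\label{lem:scales}
Suppose that $\ell=\ell_x(h)>0$ and $2^{-\Lambda/2}\ell\le t\le\ell$. Then $t/2\le R(x)\le t$ for some $R\in\cR$.
\end{lemma}
\begin{proof}
Let $H$ be generated by the elements $g$ with $\ell_x(g)\le\ell$, and choose $2^a\in(|H|/2,|H|]$. Every element of $H$ is a product of fewer than $n$ generators, so $q_a(x)\le n\ell$. If $q_a(x)<\ell$, then $B=\{g:\ell_x(g)\le q_a(x)\}$ lies in $H$ and has more than $|H|/2$ elements. Then $h\in BB$ and $\ell\le2q_a(x)$. In all cases $\ell/2\le q_a(x)\le n\ell$. Take the least $k\ge0$ with $2^{-k}q_a(x)\le t$. It is at most $2\Lambda$, and $R=2^{-k}q_a$ works.
\end{proof}

\begin{lemma}\label{lem:wave}
With probability at least $1-\Lambda\exp(-\Lambda^2)$ over $W_0$, the following holds for all real $x,y\in\cH_K$ and all $r>0$ such that $t=\|x-y\|/r$ lies in $(0,\Lambda^{-2}]$. There is $\chi\in\cH_{m_1}$, fixed by every translation that fixes both $x$ and $y$, such that
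\[
\|\chi\|_\infty\le1,\qquad\|\chi\|\ge\tfrac34\Lambda^{-2},\qquad
\big\|\exp(\ii Vx/r)-\exp(\ii Vy/r)-\Lambda^2t\chi\big\|\le\Lambda^{-2}t .
\]
In particular, $\|\exp(\ii Vx/r)-\exp(\ii Vy/r)\|\ge t/2$.
\end{lemma}
\begin{proof}
Split a unit signal $w$ according to whether its singular values lie in $[0,1]$ or in $(\tau/2,\tau]$, for $\tau=2,4,\dots$. This writes $w$ as a sum of at most $\Lambda/2$ pieces $w_\tau$, $\tau=1,2,4,\dots$, with norm at most $1$, operator norm at most $\tau$ and rank at most $4n/\tau^2$. For each $\tau$, apply Lemma~\ref{lem:uniform} to all such pieces, with $u$ the inclusion and $\zeta=1$. The bound on $D_1$ puts $W_0w$ within $\Lambda\eps$ of $\sum_\tau\sat(W_0w_\tau)$, whose entries have modulus at most $\Lambda^2/2$.

By homogeneity, $V(x-y)/r$ is within $\Lambda^{-2}t$ of a real signal with entries in $[-\Lambda^2t,\Lambda^2t]$. Let $a$ be the nearest such signal. It is the entrywise truncation, so it has the required symmetries. Put
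\[
\chi=\exp(\ii Vy/r)\,\frac{\exp(\ii a)-1}{\Lambda^2t}.
\]
The claims follow from $\|a\|\ge(1-\Lambda^{-2})t$ and from $0.9|s|\le|\exp(\ii s)-1|\le|s|$ for $|s|\le1$.
\end{proof}

We assume this event from now on. Two properties follow directly from \eqref{eq:wave}. The \emph{slope} of a map $f$ at $x$ means $\limsup_{y\to x}\|f(y)-f(x)\|/\|y-x\|$.
\begin{enumerate}[label=(W\arabic*)]
\item If $R$ is $2$-Lipschitz, then $\xi_{R,b,k}$ has slope $\mathcal O(1/R(x))$ at $x$. Indeed, at most two terms are active near $x$, and they have $2^j\ge R(x)/8$. Consequently $z_R$ also has slope $\mathcal O(1/R(x))$.
\item Suppose that $2^j\le R(x)<2^{j+1}$, $|R(x)-R(y)|\le R(x)/2$ and $b\equiv j\pmod 5$. Then $\xi_{R,b,k}$ agrees with $\exp(\ii2^{-j-k}V\,\cdot\,)$ at both $x$ and $y$.
\end{enumerate}

\begin{lemma}\label{lem:sep}
Let $R\in\cR$ with $R(x)>0$, and suppose that every scale function differs by at most $R(x)/2$ between $x$ and $y$. Suppose that $t=\|x-y\|\ge R(x)$, and that $R'(x)\le t\le2^{\Lambda/2}R'(x)$ for some $R'\in\cR$. Then $\|z_R(x)-z_R(y)\|\ge\theta$.
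\end{lemma}
\begin{proof}
Let $R''=\max(R,R')$ and $2^j\le R''(x)<2^{j+1}$. Choose $k$ with $\Lambda^2t\le2^{j+k}<2\Lambda^2t$. Then $1\le2^k<4\Lambda^22^{\Lambda/2}$, so $0\le k<\Lambda$. By (W2) and Lemma~\ref{lem:wave}, one of the waves $\xi_{R'',b,k}$ differs by at least $1/(4\Lambda^2)$ between $x$ and $y$. The encoding stacks $\mathcal O(\Lambda^3)$ waves of equal size. So the two encodings differ by at least $c\Lambda^{-7/2}\ge\theta$.
\end{proof}

\section{Stability: proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The random events}
Assume the conclusions of Theorem~\ref{thm:cascade} and Lemma~\ref{lem:wave}. We need one more event, for $W_*$. Fix $\sigma\ge\tau$. Consider the pairs $(z,\chi)\in\cZ\times\cH_{m_2}$ such that $\|u_{\sigma,\tau}(z)\|\le2$, $\|\chi\|_\infty\le1$, and some subgroup of order at least $\tau^2/4$ fixes both $z$ and $\chi$. As elements of $\cH_{2m_2}$, they have norm at most $1$ and rank at most $4n/\tau^2$. By Theorem~\ref{thm:cascade}(i), Lemma~\ref{lem:uniform} applies with $u=u_{\sigma,\tau}(z)$ and $\zeta=\chi$. It gives, for all these pairs,
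\begin{equation}\label{eq:probe}
\big\|\Sh_\tau[\chi\sat(W_*u)]\big\|\le2\eps,\qquad\|\chi\sat(W_*u)\|\ge\|\chi\|\|u\|-2\eps .
\end{equation}
The total failure probability is at most $\Lambda^{13}\exp(-\Lambda^2)\le2^{-\Lambda}$. The rest of the proof is deterministic.

\subsection{The upper bound}

In Algorithm~\ref{alg:layer}, we have $\|u\|,\|\psi\|\le\Lambda$, $\|u\|_\op\le\tau$ and $\|\psi\|_\op\le4\tau$. By \eqref{eq:bilinear},
\begin{equation}\label{eq:size}
|P(u,u)|/\tau\le\Lambda,\qquad|P(\psi,u)|/\tau\le\Lambda .
\end{equation}
Where $R(x)>0$, (W1) and Theorem~\ref{thm:cascade}(i) show that $u$ has slope $\mathcal O(\Lambda^{11}/R(x))$, and that $\psi$ has slope $\mathcal O(\Lambda/R^\flat(x))$. By \eqref{eq:bilinear}, \eqref{eq:size} and the product rule, every block has slope $\mathcal O(\Lambda^{11})$ there. Where $R(x)=0$, its slope is at most $2\Lambda$ by \eqref{eq:size}. A map with bounded slope at every point of a convex set is Lipschitz with that bound. There are $\mathcal O(\Lambda^4)$ blocks, so $\Phi$ is $\mathcal O(\Lambda^{13})$-Lipschitz. Invariance gives the upper bound.

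\subsection{Close signals with the same symmetries}

\begin{proposition}\label{prop:local}
Let $x,y$ be fixed by a subgroup $H$, and let $d=\|x-y\|>0$. If $\ell_x(h)\ge\Lambda^{15}d/2$ for all $h\notin H$, then $|\Phi(x)-\Phi(y)|\ge d/200$.
\end{proposition}
\begin{proof}
If $H=G$, the signals are constant and the channel means suffice. So let $H\ne G$.

\emph{The reference signal.} Let $\lambda=\min_{h\notin H}\ell_x(h)$. By Lemma~\ref{lem:scales}, choose $R\in\cR$ with $\lambda/2\le R(x)\le\lambda$. Then $d\le4\Lambda^{-15}R(x)$. The encoding $z=z_R(x)$ is fixed by $H$. For $h\notin H$, Lemmas~\ref{lem:scales} and~\ref{lem:sep}, applied to $x$ and $h\cdot x$, give $\|z-h\cdot z\|\ge\theta$. Take $\sigma,\tau$ and $u=u_{\sigma,\tau}(z)$ from Theorem~\ref{thm:cascade}(iii), and put $u'=u_{\sigma,\tau}(z_R(y))$.

Choose $r=2^j$ with $r\le R^\flat(x)<2r$, and put $t=d/r$. Then
\[
\Lambda^{12}d/R(x)\le t\le8\Lambda^{-3}\le\Lambda^{-2}.
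\]
On the segment from $x$ to $y$ we have $R\ge R(x)/2$. So (W1) and Theorem~\ref{thm:cascade}(i) give
\begin{equation}\label{eq:slow}
\|u-u'\|=\mathcal O(\Lambda^{11}d/R(x))=\mathcal O(t/\Lambda).
\end{equation}

\emph{The oscillating signal.} Consider the fine block with $b\equiv j\pmod5$. By (W2), its waves at $x$ and $y$ are $\xi=\exp(\ii Vx/r)$ and $\xi'=\exp(\ii Vy/r)$. Let $\chi$ be given by Lemma~\ref{lem:wave}, and put
\[
f=\sat(W_*u),\qquad v=\xi f,\qquad v'=\xi'f,\qquad w=\Cl_\tau[\chi f].
\]
All these signals are fixed by $H$, and \eqref{eq:probe} applies to each of $\xi,\xi',\chi$. Using $\|f\|_\infty\le\Lambda$ and $\|u\|\ge1/4$, we obtain
\begin{equation}\label{eq:secant}
\|w\|\ge\tfrac18\Lambda^{-2},\qquad\|v-v'-\Lambda^2t\,w\|=\mathcal O(t/\Lambda),\qquad\|v-v'\|\le\Lambda t .
\end{equation}

The reference signal detects $w$. Indeed, $\kappa_{w,w}=\|w\|^2$ on $H$ and $|\kappa_{w,w}|\le\tau\|w\|$. By \eqref{eq:duality} and Theorem~\ref{thm:cascade}(iii),
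\[
|P(w,u)|^2=\langle\kappa_{w,w},\kappa_{u,u}\rangle\ge|H|\,\|u\|^2\|w\|^2-\Lambda^{-5}\tau^2\|w\|
\ge\Big(\frac1{64}-8\Lambda^{-3}\Big)\tau^2\|w\|^2 .
\]
Hence
\begin{equation}\label{eq:detect}
\|A_wA_u^\dagger\|_2\ge\Lambda^{-2}\tau/80,\qquad\|A_wA_u^\dagger\|_\op\le\tau^2 .
\end{equation}

\emph{The effect of clipping.} Write $\Ct_{4\tau}(s)=s+f_1(s)+f_2(s)$, where
\[
f_1(s)=\Ct_{4\tau}(\Cl_{2\tau}(s))-\Cl_{2\tau}(s).
\]
By Lemma~\ref{lem:poly}, $f_1$ is $\Lambda^{-20}$-Lipschitz. The function $f_2$ vanishes on $[-2\tau,2\tau]$. By \eqref{eq:probe}, each of $A_v$ and $A_{v'}$ has at most $4n\eps^2/\tau^2$ singular values above $2\tau$. So $e=f_2[v]-f_2[v']$ has rank at most $8n\eps^2/\tau^2$.

Let $\psi=\Ct_{4\tau}[v]$ and $\psi'=\Ct_{4\tau}[\xi'\sat(W_*u')]$ be the signals computed at $x$ and $y$. Equations \eqref{eq:slow} and \eqref{eq:secant} give
\[
\|\psi-\psi'-\Lambda^2t\,w-e\|=\mathcal O(t/\Lambda).
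\]
Let $\Pi$ be the orthogonal projection whose kernel is the range of $A_e$. By \eqref{eq:detect} and the rank bound,
\[
\|\Pi A_wA_u^\dagger\|_2\ge\Lambda^{-2}\tau/80-\sqrt8\,\eps\tau\ge\Lambda^{-2}\tau/100 .
\]
Since $\Pi A_e=0$,
\[
|P(\psi-\psi',u)|\ge\|\Pi A_{\psi-\psi'}A_u^\dagger\|_2\ge\tau t/100-\mathcal O(\tau t/\Lambda).
\]
Also, $|P(\psi',u-u')|\le4\tau\|u-u'\|=\mathcal O(\tau t/\Lambda)$. So $|P(\psi,u)-P(\psi',u')|\ge\tau t/150$. By \eqref{eq:size} and $R^\flat(x)t\ge d$, the two fine blocks differ by at least
\[
R^\flat(x)\,t/150-\Lambda\,|R^\flat(x)-R^\flat(y)|\ \ge\ d/150-2\Lambda^{-11}d\ \ge\ d/200 .\qedhere
\]
\end{proof}

\subsection{The lower bound for all signals}

Let $d=d_G(x,y)>0$, and translate $y$ so that $\|x-y\|=d$. Put $L=\Lambda^{15}$. Suppose, for a contradiction, that
\[
\delta=|\Phi(x)-\Phi(y)|<\Lambda^{-19}d .
\]
Every scale function is an output of $\Phi$, so it differs by at most $\delta$ between $x$ and $y$.

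\paragraph{Case 1: some $h_0$ satisfies $d/L\le\ell_x(h_0)\le Ld$}
Lemma~\ref{lem:scales}, with $t=\min(d,\ell_x(h_0))$, gives $R\in\cR$ such that
\[
2\delta\le d/(2L)\le R(x)\le d .
\]
We check the hypotheses of Lemma~\ref{lem:sep} for $x$ and $h\cdot y$, for every $h\in G$. Put $t=\|x-h\cdot y\|\ge d\ge R(x)$. If $t\le4d$, then $t\le8LR(x)\le2^{\Lambda/2}R(x)$, and $R'=R$ works. If $t>4d$, then $3t/4\le\ell_x(h)\le5t/4$. Lemma~\ref{lem:scales} gives $R'$ with $\ell_x(h)/4\le R'(x)\le\ell_x(h)/2$, and this works.

Hence $d_G(z_R(x),z_R(y))\ge\theta$. By Theorem~\ref{thm:cascade}(ii) and \eqref{eq:size}, some coarse block differs between $x$ and $y$ by at least
\[
\Lambda^{-2}R(x)-\Lambda\delta\ \ge\ \tfrac12\Lambda^{-17}d-\Lambda^{-18}d\ >\ \delta .
\]
This is a contradiction.

\paragraph{Case 2: there is no such $h_0$}
The set $H=\{h:\ell_x(h)<d/L\}$ is a subgroup. Indeed, a product of two of its elements has $\ell_x<2d/L\le Ld$, and no value of $\ell_x$ lies in $[d/L,Ld]$.

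We first show that $H$ nearly fixes $y$. Choose $2^a\in(|H|/2,|H|]$. Then $q_a(x)<d/L$, so $q_a(y)<2d/L$. The set $B=\{h:\ell_y(h)<2d/L\}$ thus has more than $|H|/2$ elements. It lies in $H$, because $\ell_y\ge\ell_x-2d>(L-2)d$ outside $H$. Hence $BB=H$, and $\ell_y\le4d/L$ on $H$.

Let $x_H=|H|^{-1}\sum_{h\in H}h\cdot x$, and define $y_H$ likewise. Then
\[
\|x-x_H\|\le d/L,\qquad\|y-y_H\|\le4d/L,\qquad d/2\le\|x_H-y_H\|\le d .
\]
For $h\notin H$, we have $\ell_{x_H}(h)\ge Ld-2d/L\ge Ld/2$. So Proposition~\ref{prop:local} applies to $x_H$ and $y_H$. Together with the upper bound, it gives
\[
\delta\ \ge\ d/400-\mathcal O(\Lambda^{13})\cdot5d/L\ \ge\ d/500 .
\]
This is again a contradiction, and Theorem~\ref{thm:main} is proved. \qed

\end{document}
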